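# MEASURABLE DISCREPANCIES, VAPNIK-CHERVONENKIS CLASSES AND THE CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal C$ be a class of measurable sets in a probability space, with at most $Kn^s$ traces on any $n$ points, where $s>1$. Durst and Dudley [3] showed that the discrepancy $\Delta_n=\sup_{\mathcal C}|P_n-P|$ can be measurable for every $n$ and still not tend to 0. We ask whether their example has milder variants, in which the law of large numbers holds but finer limit theorems fail.

(1) Suppose that every $\Delta_n$ is measurable and $\Delta_n\to0$ a.s. Then $\Delta_n$ is a.s. within $\lfloor s\rfloor/n$ of the discrepancy of a countable subclass. The constant is best possible.

(2) Under the same hypotheses $\mathcal C$ is a Donsker class. Each set in $\mathcal C$ differs by a null set from a pointwise limit of sets in the countable subclass, and a.s. these null sets contain uniformly $O(n^{1/2-1/(2s)})$ of the first $n$ observations.

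(3) For every integer $s\ge2$, examples made of Borel subsets of the unit interval show that the order $n^{1/2-1/(2s)}$ cannot be lowered.

(4) If $\Delta_n$ is not required to be measurable, a class of disjoint finite subsets of the unit interval can obey the law of large numbers for every Borel law, and do so arbitrarily slowly for Lebesgue measure.

All results are proved in ZFC.

**1. Introduction.** Let $(X,\mathcal A,P)$ be a probability space. The observations $X_1,X_2,\dots$ are the coordinates on $X^\infty$ with $\Pr=P^\infty$, and $P_n$ is their empirical measure. Outer probability and outer expectation are written $\Pr^*$ and $E^*$. For $x\in X^n$ put

$$Z_x:=\sum_{i\le n}(\delta_{x_i}-P),\qquad Z_n:=Z_{(X_1,\dots,X_n)}=n(P_n-P).$$

For a nonempty class $\mathcal C\subset\mathcal A$ let $\|\mu\|_{\mathcal C}:=\sup_{C\in\mathcal C}|\mu(C)|$. The *traces* of $\mathcal C$ on a set $F$ are the sets $C\cap F$, $C\in\mathcal C$. We consider three conditions.

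(V) For all $n\ge1$, $\mathcal C$ has at most $Kn^s$ traces on any set of at most $n$ points. Here $K<\infty$ and $s>1$ are constants.

(M) For all $n$, the function $x\mapsto\|Z_x\|_{\mathcal C}$ is measurable for the completion of $P^n$.

(L) $\|Z_n\|_{\mathcal C}/n\to0$ a.s.

Throughout,

$$d:=\lfloor s\rfloor,\qquad \alpha:=\frac12-\frac1{2s}.$$

By Sauer's lemma every Vapnik-Chervonenkis class satisfies (V). One can take for $s$ the largest size of a shattered set if this is at least 2, and any $s>1$ otherwise. We call $\mathcal C$ a *$P$-Donsker class* if $n^{-1/2}Z_n$ converges in law in $\ell^\infty(\mathcal C)$ to a tight Gaussian process, in the sense of [15]. A countable class satisfying (V) satisfies (L) and is a Donsker class, for every law ([16], [2], [15]).

Condition (M) is the one used by Steele [13]. Proposition 2.2 of [3] shows that (V) and (M) do not imply (L), and [3] raises the problem of what measurability the central limit theorem requires. We will see that, given (V) and (M), it requires nothing beyond (L). The comparison with countable classes is made as follows.

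**1.1.** *If* (V) *holds, there is a countable $\mathcal D\subset\mathcal C$ such that for each $C\in\mathcal C$ some sequence in $\mathcal D$ converges at every point to a set $\tilde C$ with $P(C\triangle\tilde C)=0$.*

Indeed, $\mathcal C$ is totally bounded for the pseudometric $P(C\triangle D)$ ([2], Section 7). Take $\mathcal D$ countable and dense, and $D_j\in\mathcal D$ with $P(C\triangle D_j)\to0$. By Rosenthal's theorem [10], any sequence of sets has either a pointwise convergent subsequence or a Boolean independent one. The second case is excluded, because $2^r$ Boolean independent sets shatter some $r$ points.

Call any choice of $\mathcal D$ and of the sets $\tilde C$ as in 1.1 a *separable version* of $\mathcal C$. Given one, let

$$R_n:=\sup_{C\in\mathcal C}\operatorname{card}\{i\le n: X_i\in C\triangle\tilde C\}.$$

For all $C\in\mathcal C$ and all finite sequences $x$ we have

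$$|Z_x(\tilde C)|\le\|Z_x\|_{\mathcal D},\qquad |Z_n(C)-Z_n(\tilde C)|\le R_n.\tag{1}$$

The idea of splitting a class into a separable part and a null part is due to Talagrand [14], who used a lifting. Our concern is the size of the null part.

Section 3 depends on Section 2. The examples in Sections 4 and 5 can be read without either.

**2. Comparison with a countable subclass.**

**2.1. Theorem.** *Assume* (V), (M) *and* (L). *Then for any separable version and every $n$,*

$$\|Z_n\|_{\mathcal C}\le\|Z_n\|_{\mathcal D}+d\quad\text{a.s.}$$

The constant $d$ is attained for $n\ge d$ by the class of all subsets of $[0,1]$ with at most $d$ elements, under Lebesgue measure. For the proof we first pass (L) to conditional laws.

**2.2. Lemma.** *Assume* (M) *and* (L). *Let $P(A)>0$ and $Q=P(\cdot\mid A)$. Then the empirical measures $Q_k$ of $Q$ satisfy $E^*\|Q_k-Q\|_{\mathcal C}\to0$.*

Proof. We may assume $p:=P(A)<1$. Put $Q'=P(\cdot\mid X\setminus A)$, $e_k=kE^*\|Q_k-Q\|_{\mathcal C}$ and $e_0=0$. Fix $N$. Let $\varphi$ be a product measurable function on $X^N$ which is at least $\|Z_x\|_{\mathcal C}$ everywhere and equal to it a.e. For every $u\in X^k$, $k\le N$, and every $C\in\mathcal C$,

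$$\int\varphi(u,v)\,dQ'^{\,N-k}(v)\ge\Big|\int Z_{(u,v)}(C)\,dQ'^{\,N-k}(v)\Big|=\Big|\sum_{i\le k}(\delta_{u_i}-Q)(C)+(k-Np)(Q-Q')(C)\Big|.$$

The left side is measurable in $u$ and does not involve $C$. Let $J=NP_N(A)$. Taking the supremum over $C$, integrating with respect to $Q^k$ and using symmetry, we get

$$e_k\le E(\|Z_N\|_{\mathcal C}\mid J=k)+|k-Np|.$$

Thus $Ee_J\le E\|Z_N\|_{\mathcal C}+N^{1/2}=o(N)$, while $EJ=Np$. Hence $\inf_{k\ge1}e_k/k=0$. Since $e_k$ is subadditive, $e_k/k\to0$. ∎

Proof of Theorem 2.1. Suppose the assertion fails for some $n$. By (M), there are a rational $a$ and a product measurable $B\subset X^n$ with $P^n(B)>0$ such that

$$\|Z_x\|_{\mathcal D}\le a\quad\text{and}\quad\|Z_x\|_{\mathcal C}>a+d\qquad\text{for all }x\in B.$$

Let $0<\gamma<1/2$. Approximating $B$ by finite disjoint unions of rectangles, we find sets $A_1,\dots,A_n$ of positive probability whose conditional laws $\mu_i=P(\cdot\mid A_i)$ satisfy

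$$(\mu_1\times\dots\times\mu_n)(B)>1-\gamma^n.\tag{2}$$

For $x\in B$ choose $C_x\in\mathcal C$ with $|Z_x(C_x)|>a+d$. Let $C_{x,i}$ be whichever of $C_x$ and $X\setminus C_x$ contains $x_i$. We claim that

$$\mu_i(C_{x,i})<\gamma\quad\text{for at least }d+1\text{ values of }i.\tag{3}$$

Suppose not, and consider the $y\in X^n$ such that $y_i\in C_{x,i}$ whenever $\mu_i(C_{x,i})\ge\gamma$. They form a set of $\prod\mu_i$-measure at least $\gamma^n$. For each of them, $1_{C_x}(y_i)\neq1_{C_x}(x_i)$ for at most $d$ indices, so $|Z_y(C_x)|>a$. Almost all of them also satisfy $Z_y(C_x)=Z_y(\tilde C_x)$, and so lie outside $B$ by (1). This contradicts (2) and proves (3).

Next we replace the $\mu_i$ by laws with finite support, for which no question of measurability arises. Take independent samples of size $k$ from each $\mu_i$, with empirical measures $\mu_i'$. The random variable $(\prod\mu_i')(B)$ has mean greater than $1/2$, so it exceeds $1/4$ with probability at least $1/4$. By Lemma 2.2, for large $k$ there is therefore a realization with

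$$\Big(\prod_i\mu_i'\Big)(B)>\frac14\quad\text{and}\quad\|\mu_i'-\mu_i\|_{\mathcal C}<\gamma\ \text{ for all }i.$$

Fix such a realization.

Given $I\subset\{1,\dots,n\}$ with $d+1$ elements and $\sigma\in\{0,1\}^I$, call $z\in X^I$ *good* if some $C\in\mathcal C$ satisfies

$$1_C(z_i)=\sigma_i\quad\text{and}\quad\mu_i'\{1_C=\sigma_i\}<2\gamma\qquad\text{for all }i\in I.$$

By (3), each $x\in B$ has a good projection for some $(I,\sigma)$. There are at most $3^n$ such pairs. So we can fix one for which the good points have $\prod_{i\in I}\mu_i'$-measure at least $\rho:=3^{-n}/4$.

Let $z_{ij}$, for $i\in I$ and $1\le j\le t$, be independent, with $z_{ij}$ of law $\mu_i'$. Fix a map $\tau:I\to\{1,\dots,t\}$. With probability at least $\rho$ the point $(z_{i,\tau(i)})_{i\in I}$ is good. Condition on this point and choose a corresponding $C$. Each of the other $z_{ij}$ has $1_C(z_{ij})=\sigma_i$ with probability less than $2\gamma$. So with probability at least $\rho(1-2\gamma(d+1)t)$ there is a $C\in\mathcal C$ such that, for all $i$ and $j$,

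$$1_C(z_{ij})=\sigma_i\iff j=\tau(i).$$

Different maps $\tau$ give different traces on $\{z_{ij}\}$. Taking the expected number of traces,

$$\rho\,(1-2\gamma(d+1)t)\,t^{d+1}\le K((d+1)t)^s.$$

Here $\rho$ does not depend on $\gamma$ or $t$. Let $\gamma\to0$ and then $t\to\infty$. Since $s<d+1$, we have a contradiction. ∎

The final count of traces is adapted from Matoušek's proof of a fractional Helly theorem [8].

**3. When does the law of large numbers imply the central limit theorem?** Theorem 2.1 concerns only the largest value of $|Z_n|$. The next theorem controls the whole process.

**3.1. Theorem.** *Assume* (V) *and* (M), *and fix any separable version. Then exactly one of the following holds.*

(a) *There is a constant $c>0$ such that $\|Z_n\|_{\mathcal C}/n\to c$ and $\liminf R_n/n\ge c$ a.s.*

(b) *The class $\mathcal C$ satisfies* (L), *it is a $P$-Donsker class, and*

$$\Pr{}^*\{R_n>Mn^\alpha\}\le n^{-2}\quad\text{for all }n,\tag{4}$$

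*where $M$ depends only on $K$ and $s$. In particular $R_n=O(n^\alpha)$ a.s.*

The plan is to take the observations that fall in $C\setminus\tilde C$, or in $\tilde C\setminus C$, and add new points to them so as to get a sample with very small discrepancy on $\mathcal D$. Such samples may be rare. It is enough that they have positive probability, since Theorem 2.1 fails only on a null set.

We use the following theorem of Matoušek ([7], Theorem 5.3).

**3.2.** *If a class of subsets of $\{1,\dots,u\}$ satisfies* (V), *there are signs $\chi_1,\dots,\chi_u=\pm1$ such that $|\sum_{j\in D}\chi_j|\le M_0u^\alpha$ for all $D$ in the class, where $M_0$ depends only on $K$ and $s$.*

Let $\mathcal D':=\mathcal D\cup\{X\}$, which satisfies (V) with $K+1$ in place of $K$. The constants $M_0,M_1,M_2$ below depend only on $K$ and $s$. The first lemma comes from the usual halving argument (see [9]).

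**3.3. Lemma.** *For every law $Q$ on $\mathcal A$ and every $N\ge1$,*

$$Q^N\Big\{y:\ \Big\|\sum_{j\le N}\delta_{y_j}-NQ\Big\|_{\mathcal D'}\le M_1N^\alpha\Big\}>0.$$

Proof. Consider a list of $u$ points, $u$ even, and apply 3.2 to the sets of indices determined by $\mathcal D'$. Since $X\in\mathcal D'$, changing at most $M_0u^\alpha/2$ signs makes exactly half of them positive. The empirical measure of that half differs from that of the whole list by at most $2M_0u^{\alpha-1}$ on $\mathcal D'$.

As $\mathcal D'$ is countable, for large $r$ a sample of size $2^rN$ from $Q$ has, with positive probability, an empirical measure within $1/N$ of $Q$ on $\mathcal D'$. Halving it $r$ times leaves $N$ points whose empirical measure is within

$$N^{-1}+2M_0\sum_{i\ge1}(2^iN)^{\alpha-1}\le M_1N^{\alpha-1}$$

of $Q$. There are finitely many sets of $N$ indices, so one of them has this property with positive probability. ∎

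**3.4. Lemma.** *For $n\ge2$ there is a measurable $G\subset X^n$ with $P^n(G)\ge1-n^{-2}$ and the following property. For all $x\in G$ and all $S\subset\{1,\dots,n\}$ there is a measurable function $h$ with $0\le h\le72n$ such that*

$$\Big\|\sum_{i\in S}\delta_{x_i}-hP\Big\|_{\mathcal D'}\le\frac{|S|}8+M_2\log^2n.$$

Proof. Let $\theta=1/24$ and $k=\lceil2\theta^{-2}\log n\rceil$. Let $\mathcal U$ be the countable class of sets $\{g>2\theta\}$, where $g$ is an average of $k$ functions of the form $\pm1_D$, $D\in\mathcal D'$. On $2n$ points it has at most $\Lambda:=(2(K+1)(2n)^s)^k$ traces. Put

$$W:=\sup_{U\in\mathcal U}\,(nP_n(U)-3nP(U)).$$

If $X_1',\dots,X_n'$ is an independent second sample, Jensen's inequality gives

$$Ee^{W/2}\le E\sup_{U\in\mathcal U}\exp\Big(\frac12\sum_{i\le n}\big(1_U(X_i)-3\cdot1_U(X_i')\big)\Big).$$

Interchange $X_i$ and $X_i'$ independently with probability $1/2$. For a fixed trace, the mean of the $i$th factor is $1$, $e^{-1}$ or $(e^{1/2}+e^{-3/2})/2$, each at most 1. Hence $Ee^{W/2}\le\Lambda$. Let $b=2\log(n^2\Lambda)$ and $G=\{W\le b\}$. Then $P^n(G)\ge1-n^{-2}$, and $b+4\le M_2\log^2n$ for a suitable $M_2$.

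Fix $x\in G$. Let $f$ be a finite convex combination of the functions $\pm1_D$, $D\in\mathcal D'$. Let $g$ be the average of $k$ of its terms, drawn independently according to their weights. By Hoeffding's inequality, at any given point each of the events $g-f\ge\theta$ and $f-g\ge\theta$ has probability at most $1/n$. Averaging the inequality $nP_n\{g>2\theta\}\le3nP\{g>2\theta\}+b$ over $g$, we obtain

$$nP_n\{f>3\theta\}\le3nP\{f>\theta\}+b+4\le72n\int f^+dP+b+4.$$

Since $f\le1$, it follows that

$$\sum_{i\in S}f(x_i)-72n\int f^+dP\le|S|/8+b+4.$$

The left side is the minimum of $\sum_{i\in S}f(x_i)-\int fh\,dP$ over $\{h:0\le h\le72n\}$, a weakly compact convex subset of $L^2(P)$. This expression is affine in $f$, and affine and weakly continuous in $h$. By the minimax theorem, a single $h$ makes it at most $|S|/8+b+4$ for all $f$. Now take $f=\pm1_D$. ∎

Proof of Theorem 3.1. As observed in [13], $\|Z_n\|_{\mathcal C}$ is a subadditive process. By (M) and Kingman's theorem, $\|Z_n\|_{\mathcal C}/n$ converges a.s. to a constant $c$. By (1), $\|Z_n\|_{\mathcal C}\le\|Z_n\|_{\mathcal D}+R_n$. Since $\mathcal D$ satisfies (L), $c>0$ gives (a).

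Suppose $c=0$. Let $n\ge2$ and $N=72n$. By Theorem 2.1 and Fubini's theorem, almost every $x\in X^n$ has the following property: for each $S\subset\{1,\dots,n\}$ and $P^N$-almost all $y$, the list $z=((x_i)_{i\in S},y)$ satisfies

$$\|Z_z\|_{\mathcal C}\le\|Z_z\|_{\mathcal D}+d.\tag{5}$$

Fix such an $x$ in $G$, and any $C\in\mathcal C$. Let $S$ be the larger of $\{i:x_i\in C\setminus\tilde C\}$ and $\{i:x_i\in\tilde C\setminus C\}$. We will bound $m:=|S|$, and may assume $m\ge1$.

Take $h$ from Lemma 3.4 and put $\eta=m/8+M_2\log^2n$. The measure $\mu:=(N+m-h)P$ is positive and nonzero. Since $X\in\mathcal D'$, we have $|\mu(X)-N|\le\eta$. Let $Q=\mu/\mu(X)$. It is absolutely continuous with respect to $P$. So the set of positive measure in Lemma 3.3 contains a point $y$ which satisfies (5) and has no coordinate in $C\triangle\tilde C$. For this $y$,

$$Z_z=\Big(\sum_{i\in S}\delta_{x_i}-hP\Big)+\Big(\sum_{j\le N}\delta_{y_j}-NQ\Big)+(NQ-\mu),$$

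so $\|Z_z\|_{\mathcal D}\le2\eta+M_1N^\alpha$. By (1) and (5),

$$m=|Z_z(C)-Z_z(\tilde C)|\le2\|Z_z\|_{\mathcal D}+d\le\frac m2+4M_2\log^2n+2M_1(72n)^\alpha+d.$$

As $\alpha>0$, this gives $2m\le Mn^\alpha$ with $M=M(K,s)$. Since $C$ was arbitrary, (4) follows. The almost sure bound then follows from the Borel-Cantelli lemma.

The limits, pointwise and in $L^2(P)$, of sequences from a Donsker class form a Donsker class ([15], Theorem 2.10.2). So the process $C\mapsto n^{-1/2}Z_n(\tilde C)$ converges in law in $\ell^\infty(\mathcal C)$ to a tight Gaussian process. By (1) and (4), its uniform distance from $n^{-1/2}Z_n$ tends to 0 in outer probability. Hence $\mathcal C$ is a $P$-Donsker class. ∎

The usual central limit theorems for Vapnik-Chervonenkis classes assume a Suslin parametrization [2], or measurability of randomly signed suprema over the classes of small differences of sets ([15], Theorem 2.5.2). The recent papers [4] and [6] examine the measurability needed for the law of large numbers and for learning. If (M) holds and the two-sample discrepancy $\|P_n-P_n'\|_{\mathcal C}$ is also measurable for every $n$, the symmetrization argument of [16] derives (L) from (V). By Theorem 3.1, these two measurability conditions already give the central limit theorem.

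The sampling of convex combinations in Lemma 3.4 comes from the margin bound of Schapire, Freund, Bartlett and Lee [11]. Smirnov and Vershynin [12] prove a related result for orthants, in which a random sample is given low discrepancy by moving a small fraction of its points.

**4. The order $n^\alpha$ cannot be lowered.** In this section and the next, $X=[0,1)$, $P$ is Lebesgue measure on the Borel sets, and all classes consist of Borel sets.

**4.1. Theorem.** *Let $s=d\ge2$ be an integer. There are constants $K$ and $\kappa>0$, depending only on $d$, with the following properties.*

(a) *For each sufficiently large $n$ there is a class satisfying* (V), (M) *and* (L) *such that, for every separable version,*

$$\Pr{}^*\{R_n\ge\kappa n^\alpha\}\ge1/2.$$

(b) *For each positive sequence $\varepsilon_n\to0$ there is a class satisfying* (V), (M) *and* (L) *such that, for every separable version,*

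$$\limsup_{n\to\infty}\Pr{}^*\{R_n\ge\varepsilon_nn^\alpha\}=1.$$

We will delete finite sets $F$ from a short interval $A$, in a nonmeasurable way. To preserve (M), we add a countable class whose discrepancy is at least that of $A\setminus F$ on every sample of distinct points, of any size. The first lemma supplies the sets $F$, by a transfinite construction of Bernstein's type.

**4.2. Lemma.** *Let $A_1,A_2,\dots$ be Borel sets. There is a family $\mathcal F$ of disjoint nonempty finite sets, with $F\subset A_{|F|}$ for each $F\in\mathcal F$, having the following property. If $\mathcal F'$ is obtained from $\mathcal F$ by removing at most countably many members, then for all $m,n\ge1$,*

$$\Pr{}^*\{F\subset\{X_1,\dots,X_n\}\text{ for some }F\in\mathcal F'\text{ with }|F|=m\}\ge\Pr\{nP_n(A_m)\ge m\}.$$

Proof. Let $B_{m,n}$ be the set of points of $X^n$ with at least $m$ coordinates in $A_m$. Consider the triples $(m,n,B)$ where $B\subset B_{m,n}$ is a Borel set of positive measure. Well-order them so that each has fewer than $2^{\aleph_0}$ predecessors.

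At stage $(m,n,B)$, choose a point of $B$ whose coordinates are distinct and lie in none of the finite sets chosen earlier. This can be done one coordinate at a time by Fubini's theorem, since a Borel set of positive measure has $2^{\aleph_0}$ elements. Put into $\mathcal F$ a set of $m$ of these coordinates lying in $A_m$.

The points with a coordinate in a removed set form a Borel null set, which can be deleted from any $B$. So the event in the statement meets every Borel subset of $B_{m,n}$ of positive measure. Its outer measure is therefore at least $P^n(B_{m,n})$. ∎

The second lemma is a one-sided lower bound for discrepancy. Let $r\ge1$ be an integer and put

$$q=2^r,\qquad L=q^d,\qquad k=\frac{L-1}{q-1},\qquad\beta=\frac1{100}.$$

Then $L\le qk\le2L$ and $k^{1/2}\ge L^\alpha$.

**4.3. Lemma.** *On a set $V$ of $L$ elements there is a class $\mathcal H$, with at most $(512+d)n^d$ traces on any $n$ points, having the following property. If $0<\lambda\le1/2$ and $u:V\to\{0,1,2,\dots\}$ satisfy*

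$$\sum_{v\in V}(u(v)-\lambda)\le\beta\lambda Lk^{-1/2},\tag{6}$$

*then $\sum_{v\in H}(u(v)-\lambda)\le-\beta\lambda k^{1/2}$ for some $H\in\mathcal H$.*

Proof. Let $V$ be the field with $q^d$ elements. For $a\in V$ let $E_a=\{v:(a+v)^k=1\}$. Each $E_a$ has $k$ elements, and each point lies in $k$ of the $E_a$. The map $v\mapsto v^k$ is the norm to the subfield with $q$ elements. By the norm graph theorem of Kollár, Rónyai and Szabó [5], any $d$ distinct points lie together in $E_a$ for at most $d!$ values of $a$.

Split each $E_a$ into two parts by independent fair coin tosses, and do this 512 times independently. Let $\mathcal H$ consist of the parts of these $512L$ splittings. On $n$ points there are at most $dn^{d-1}$ traces with fewer than $d$ elements, and at most $512\,d!\binom nd$ others. This gives the bound on traces for every outcome.

Fix $u$ and $0<\lambda\le1/2$. For a splitting, let $\xi$ be the difference between the sums of $u-\lambda$ over its two parts. Since $|u(v)-\lambda|\ge\lambda$ for all $v$, we have $E\xi^2\ge\lambda^2k$. Also $E\xi^4\le3(E\xi^2)^2$. The Paley-Zygmund inequality shows that $|\xi|\ge\lambda k^{1/2}/2$ with probability at least $3/16$. By Hoeffding's inequality, except with probability at most $e^{-4L}$,

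$$|\xi|\ge\lambda k^{1/2}/2\quad\text{for at least one eighth of the splittings.}\tag{7}$$

Consider the pairs $(u,\lambda)$ with $\sum u\le L$ and $\lambda$ a multiple of $1/(8L^2)$. Their number is $\binom{2L}L\cdot4L^2\le16^L<e^{4L}$. So we can fix the splittings in such a way that (7) holds for all these pairs.

Now let $(u,\lambda)$ satisfy (6). If $u=0$, any part with at least $k/2$ elements serves as $H$. Otherwise $1\le\sum u\le2\lambda L\le L$. Rounding $\lambda$ up to a multiple of $1/(8L^2)$ changes each $\xi$ by at most $k/(8L^2)\le1/(8L)\le\lambda/4$. By (7), therefore, $|\xi|\ge\lambda k^{1/2}/4$ for at least one eighth of the splittings. So the average of $|\xi|$ over all splittings is at least $\lambda k^{1/2}/32$.

By (6), the average of $\sum_{E_a}(u-\lambda)$ over $a$ is

$$\frac kL\sum_V(u-\lambda)\le\beta\lambda k^{1/2}.$$

For a splitting of $E_a$, the smaller of the two sums equals $\frac12(\sum_{E_a}(u-\lambda)-|\xi|)$. Its average over all splittings is thus at most $\frac12(\beta-\frac1{32})\lambda k^{1/2}\le-\beta\lambda k^{1/2}$. ∎

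Proof of Theorem 4.1. We first construct a class $\mathcal C_q$ for each large $q$. Put

$$w=\frac1{4d},\qquad p=\frac{\beta w}{qk^{1/2}},\qquad m=\Big\lfloor\frac{\beta k^{1/2}}4\Big\rfloor.$$

Take $q$ so large that $m\ge4$. Then

$$m\ge L^\alpha/800\quad\text{and}\quad4dLp\ge2m.\tag{8}$$

All intervals in this proof are closed on the left and open on the right. Choose disjoint intervals $A$ and $Y_j$, $0\le j<rd$, with

$$P(A)=p,\qquad P(Y_j)=w2^{-\lfloor j/d\rfloor}\ge w/q.$$

This is possible because $p<1/2$ and $\sum_jP(Y_j)<1/2$.

Divide $Y_j$ into intervals of length $w2^{-j}$. Divide each of these into $L$ equal intervals, its *children*, labelled by $V$, and continue indefinitely. Call the intervals of all generations, including the first, *nodes*. Since $L=2^{rd}$, for each $i\ge0$ the nodes of length $w2^{-i}$ form a partition of that $Y_j$ for which $j\equiv i\pmod{rd}$. For a node $I$ and $H\in\mathcal H$, let $H_I$ be the union of the children of $I$ with labels in $H$.

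Let $\mathcal D_q$ be the countable class consisting of $A$, the $Y_j$, and all the sets $H_I$ and $A\cup H_I$. Apply Lemma 4.2 with $A_m=A$ and the other sets empty, and put

$$\mathcal C_q:=\mathcal D_q\cup\{A\setminus F:F\in\mathcal F\}.$$

*The number of traces.* Let $S$ have $n$ points, and let $b_I$ be the number of children of $I$ which meet $S$. In each generation at most $n$ nodes meet $S$. So the sum of $b_I-1$ over the nodes with $b_I\ge2$ is at most $n$, and the sum of $b_I$ over them is at most $2n$. These nodes contribute at most $(512+d)(2n)^d$ traces of sets $H_I$.

Any other node contributes only $\emptyset$ or $S\cap I$. The nonempty sets $S\cap I$ are pairwise nested or disjoint, so there are at most $2n$ of them. The sets $A\cup H_I$ have as many traces as the sets $H_I$. The $Y_j$ have at most $n+1$ traces, and so do the sets $A\setminus F$, because the $F$ are disjoint. Altogether $\mathcal C_q$ has at most $K'n^d$ traces, with $K'$ depending only on $d$.

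*The discrepancy.* For a finite set $T$ and a real number $t>0$, write $Z(C)=\operatorname{card}(T\cap C)-tP(C)$. We claim that always

$$\|Z\|_{\mathcal C_q}=\|Z\|_{\mathcal D_q}.\tag{9}$$

For $F\in\mathcal F$ we have

$$\max(-tp,\ Z(A)-m)\le Z(A\setminus F)\le Z(A).$$

So it suffices to find $D\in\mathcal D_q$ with either $|Z(D)|\ge tp$ or $Z(D)\le Z(A)-m$.

Let $i\ge0$ be the least integer such that $\lambda:=tw2^{-i}/L\le1/2$. Let $Y_j$ be the union of the nodes of length $w2^{-i}$. If $Z(Y_j)>\beta tP(Y_j)k^{-1/2}$, then $Z(Y_j)>tp$, and we take $D=Y_j$.

Otherwise some node $I$ of that length satisfies

$$Z(I)\le\beta tP(I)k^{-1/2}=\beta\lambda Lk^{-1/2}.$$

Apply Lemma 4.3, with $u(v)$ the number of points of $T$ in the child of $I$ labelled $v$. It gives an $H$ with $Z(H_I)\le-\beta\lambda k^{1/2}$. If $i=0$, then

$$|Z(H_I)|\ge\beta twk^{1/2}/L\ge tp,$$

since $qk\ge L$, and we take $D=H_I$. If $i>0$, then $\lambda>1/4$, so $Z(H_I)\le-m$, and we take $D=A\cup H_I$. This proves (9).

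The observations are a.s. distinct. Hence $\|Z_n\|_{\mathcal C_q}=\|Z_n\|_{\mathcal D_q}$ a.s. for every $n$, which gives (M) and (L).

*The null part.* Take any separable version of $\mathcal C_q$, with countable class $\mathcal D$. Let $C=A\setminus F\notin\mathcal D$. A sequence in $\mathcal D$ converging to $\tilde C$ must eventually meet $A$. Every member of $\mathcal C_q$ other than $C$ which meets $A$ includes $F$. Thus $F\subset\tilde C\setminus C$ for all but countably many $F\in\mathcal F$. By Lemma 4.2 and Chebyshev's inequality,

$$\Pr{}^*\{R_n\ge m\}\ge\Pr\{nP_n(A)\ge m\}\ge1-2/m\qquad\text{if }nP(A)\ge2m.\tag{10}$$

For (a), take the largest $q=2^r$ with $4dL\le n$. Then $L>n/(2^{d+2}d)$, and (8) and (10) give the result with $\kappa=(2^{d+2}d)^{-\alpha}/800$.

For (b), take disjoint intervals of lengths $2^{-l}$, $l=1,2,\dots$ On the $l$th place an affine copy of a class $\mathcal C_{q_l}$, with parameters $L_l$ and $m_l$. Let $\mathcal C$ be the union of these classes. A set of $n$ points, of which $a_l$ lie in the $l$th interval, has at most $1+K'\sum_l a_l^d\le(K'+1)n^d$ traces. So (V) holds with $K=K'+1$. Since (9) holds for all $T$ and $t$, it holds for each copy, and (M) and (L) follow as before.

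The argument for (10) also applies to each copy. Indeed, affine maps preserve Borel null sets, so after conditioning on which observations fall in the $l$th interval we can use Lemma 4.2 for those observations. With $n_l:=2^{l+2}dL_l$, (8) then gives

$$\Pr{}^*\{R_{n_l}\ge m_l\}\ge1-2/m_l,\qquad m_l\ge(2^{l+2}d)^{-\alpha}n_l^\alpha/800.$$

It remains to choose each $q_l$ so large that $m_l\ge l$ and $\varepsilon_{n_l}\le(2^{l+2}d)^{-\alpha}/800$. ∎

Theorem 4.1 shows that (4) is sharp in terms of the exponent in (V), when that exponent is an integer. The classes constructed may shatter more than $d$ points. We do not determine the best exponent for nonintegral $s$, or as a function of the largest size of a shattered set.

**5. Without measurability the convergence can be arbitrarily slow.** Campos, Fernandes and Rodrigues [1] have constructed in ZFC a chain of Borel sets for which the law of large numbers fails in outer probability. The next example shows that once (M) is dropped, the gap in Theorem 3.1 disappears as well.

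**5.1. Proposition.** *For any positive sequence $\varepsilon_n\to0$ there is a class $\mathcal F$ of disjoint finite subsets of $[0,1)$, which therefore shatters no two points, such that $E^*\|Q_n-Q\|_{\mathcal F}\to0$ and $\|Q_n-Q\|_{\mathcal F}\to0$ a.s. for every Borel law $Q$, while for Lebesgue measure*

$$\Pr{}^*\{\|P_n-P\|_{\mathcal F}\ge\varepsilon_n\}\to1.$$

Proof. We may assume $\varepsilon_n\ge n^{-1/2}$. Let $m_n=\lceil n\varepsilon_n\rceil$, so that $m_n\to\infty$ and $m_n/n\to0$. The numbers

$$t_m:=\min\big(1,\ \sup\{2m_n/n:m_n\ge m\}\big)$$

decrease to 0. Take $\mathcal F$ from Lemma 4.2 with $A_m=(0,t_m)$. For large $n$ we have $nP(A_{m_n})\ge2m_n$. So with outer probability at least $1-2/m_n$, some $F\in\mathcal F$ contains $m_n$ observations. This gives the lower bound.

On the other hand, each member of $\mathcal F$ either has fewer than $m$ points or is included in $A_m$. Thus for any $Q$ and $m$,

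$$\|Q_n-Q\|_{\mathcal F}\le m\sup_x|(Q_n-Q)(\{x\})|+Q_n(A_m)+Q(A_m).$$

The right side is measurable and bounded. By the classical Glivenko-Cantelli theorem it converges a.s. to $2Q(A_m)$, which tends to 0 as $m\to\infty$. ∎

Taking $\varepsilon_n=n^{-1/4}$ gives a Vapnik-Chervonenkis class which satisfies (L) for every Borel law and is not a Donsker class for Lebesgue measure. Together with Proposition 2.2 of [3], this shows that neither (M) nor (L) can be omitted from the hypotheses that give the central limit theorem.
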